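# How Many Covariates Must Be Measured? Sharp Budgets for Factor Informed Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Jana, Kulkarni and Yin (2025) estimate the average treatment effect efficiently under latent factor confounding, provided that more than $\sqrt n$ covariates are recorded on each of $n$ units. We determine, up to logarithmic factors, how many of these covariates have to be measured. Let the response and propensity functions be $\beta$-smooth in $d$ variables, namely the factors and a known set of idiosyncratic coordinates, with $\beta\ge1$ and $\beta>d/4$. If measurements are assigned in advance, the necessary and sufficient average number per unit is $n^{(d+4-4\beta)_+/(8\beta)}$. If they may be chosen sequentially, it is $n^{(d+2-4\beta)_+/(4\beta)}$. The lower bounds apply to all estimators, even when the loadings and the laws of the factors and the noise are known. The upper bounds need none of this knowledge. For hierarchical composition models with hardness parameter $\gamma^*>1/2$, a preassigned budget of $n^{1/(4\gamma^*)}$ per unit suffices, and this exponent is sharp for every $\gamma^*\in(1/2,1]$.

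## 1 Introduction

Observational studies of the average treatment effect (ATE) often have to adjust for traits that are seen only through many noisy indicators, such as test items or assays. A standard description of such indicators is the factor model

$$x=Bf+u,\qquad B\in\mathbb R^{p\times r},$$

in which neither the factor $f$ nor the idiosyncratic part $u$ is observed. Fan, Jana, Kulkarni and Yin (2025), henceforth FJKY, let the response functions $\mu_0^*,\mu_1^*$ of an outcome $y$, and the propensity $\pi^*$ of a treatment $T$, depend on

$$z=(f,u_J)\in\mathbb R^d,\qquad d=r+|J|,$$

for a small set $J$ of coordinates. Their estimator of $\mu=\mathbb E[\mu_1^*(z)-\mu_0^*(z)]$, called FIDDLE, is asymptotically as accurate as if $f$ were observed.

This guarantee asks for $p\ge n^{1/2+c}$. The factors are recovered with mean squared error $1/p$, and this error enters the bound on the bias. Every covariate is used on every unit, so more than $n^{3/2}$ measurements are spent on $n$ outcomes. When indicators are costly, this is the main expense of the study. It suggests the following question.

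*How many covariates per unit must be measured, on average, to estimate the ATE as accurately as if the factors were observed?*

We answer it with matching lower and upper bounds.

### 1.1 Our contributions

**Methodological contribution.** The diversified projection matrix of FJKY has bounded entries. Their factor estimate is therefore an average of bounded terms, and a random subset of about $h^{-2}$ terms locates it to within $h$. We locate most units roughly and a few precisely. Our sequential design also uses the rough locations to concentrate the precise measurements on units that lie close to one another.

**Contributions to theory.**

- **Sharp budgets.** For $\beta$-smooth functions, Theorems 1 and 2 give the following budgets, up to logarithms. Above them an efficient estimator exists. Below them no estimator is even root-$n$ consistent.

| Design | Measurements per unit | Polylogarithmic if and only if |
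|---|---|---|
| Preassigned | $k_{\rm pre}=n^{(d+4-4\beta)_+/(8\beta)}$ | $\beta\ge d/4+1$ |
| Sequential | $k_{\rm seq}=n^{(d+2-4\beta)_+/(4\beta)}$ | $\beta\ge d/4+1/2$ |

- **The value of sequential measurement.** With observed factors, the root-$n$ threshold is $\beta=d/4$. On a polylogarithmic budget, latent factors cost one more derivative under a preassigned design and half a derivative under a sequential one.

- **Composition models.** Over the function classes of FJKY, Theorem 3 lowers the exponent $1/2$ to $1/(4\gamma^*)$. It also shows that, for preassigned designs, no single exponent below $1/2$ serves all of those classes.

**Remark 1 (Comparison with FIDDLE).** For $\beta$-smooth functions, FJKY assume $\beta\ge1$ and $\beta>d/2$. These conditions imply $\beta\ge d/4+1/2$. In every such case, with $J$ known, their $\sqrt n$ measurements per unit can be replaced by a power of $\log n$. Our results also cover $d/4<\beta\le d/2$. For example, $d=3$ and $\beta=1$ give $k_{\rm pre}=n^{3/8}$ and $k_{\rm seq}=n^{1/4}$.

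### 1.2 Related works

Diversified projections are due to Fan and Liao (2022), and the factor-augmented sparse model to Fan and Gu (2024). Feng (2026) develops causal inference in nonlinear factor models from a complete array of proxies. Kallus, Mao and Udell (2018) allow missing proxies and prove consistency in a linear model. Opocher (2026) weighs proxy precision against sample size in policy learning. We know of no earlier result that determines the measurement budget for efficient ATE estimation with smooth latent confounding.

For observed confounders, the threshold $d/4$ is due to Robins et al. (2008, 2009); see also Liu et al. (2017). Our lower bounds start from their mixtures of signed bumps. The additional step is to limit what any allocation of noisy measurements can learn about the signs. Fitting the two nuisance functions on separate samples comes from Newey and Robins (2018). Gu et al. (2026) reduce the bias of neural network methods, with fully observed covariates.

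Mixing cheap and expensive approximations is the idea of multilevel Monte Carlo (Giles, 2008), which we use in the randomized form of Rhee and Glynn (2015). Refining only the relevant units is familiar in nested simulation (Broadie, Du and Moallemi, 2011). Two recent preprints, arXiv:2612.50815 and arXiv:2612.49824, consider preassigned and adaptive replication for other problems: estimating a distribution of means, and testing for representation loss. Our fits use averaged stochastic gradient descent (Polyak and Juditsky, 1992; Bach and Moulines, 2013).

### 1.3 Organization of the manuscript

Section 2 collects definitions. Section 3 constructs the designs and estimators. Section 4 states the assumptions and theorems. All proofs are in the appendices.

## 2 Preparation

Fix a large constant $b$.

**Definition 1 (Smooth functions).** A function on $\mathbb R^t$ is $\beta$-smooth if its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $b$, and those of the top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $b$.

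**Definition 2 (Hierarchical compositions; Kohler and Langer, 2021).** Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite. A component is a $\beta$-smooth function of $t$ variables with $(\beta,t)\in\mathcal P$. The class $\mathcal H(d,1,\mathcal P)$ consists of components applied to coordinates of $\mathbb R^d$. The class $\mathcal H(d,l,\mathcal P)$ consists of components applied to members of $\mathcal H(d,l-1,\mathcal P)$. The hardness parameter is $\gamma^*=\min_{\mathcal P}\beta/t$.

**Definition 3 (Measurement designs).** All pairs $(y_i,T_i)$, $i\le n$, are observed. A design with *budget* $k$ reads at most $nk$ entries $x_{ij}$ and may be randomized. It is *preassigned* if the entries are selected before any of them is read. It is *sequential* if each selection may depend on everything seen so far.

A *Poisson sample with intensity $Q$* is a Poisson point process of units with mean measure $Q$. A sum $\sum G$ over it has mean $\int G\,dQ$ and covariance $\int GG^\top dQ$.

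We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The symbols $O(\cdot)$ and $\asymp$ hide constants. The symbol $\lesssim$ also hides a fixed power of $\log n$. Between matrices it refers to the positive semidefinite order.

## 3 Methodology

Let $\lambda=(\log n)^{C_0}$. The powers of $\log n$ hidden in $\lesssim$ will not depend on $C_0$, which is chosen large at the end. Put

$$\bar n=n\lambda,\qquad \ell_*=\lceil(\log_2\bar n)/(4\beta)\rceil,\qquad h_*=2^{-\ell_*}.$$

The *main sample* consists of the first $N_0$ units, where $N_0$ is Poisson with mean $n'=n-2n/\log n$. All other samples are disjoint subsets of the last $n/\log n$ units. If the units or the budget run out, we return $0$.

We describe the estimation of $\psi=\mathbb E\mu_1^*(z)$. Replacing $T$ by $1-T$, with the same measurements, estimates $\mathbb E\mu_0^*(z)$. The estimator $\hat\mu$ is the difference.

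### 3.1 Reading a unit to a given depth

**Pretraining.** Draw a list of $p'=\lceil n^{3/4}\rceil$ coordinates uniformly with replacement, and let $x'$ be $x$ along this list. Read $x'$ on $\lceil n^{1/8}\rceil$ units and form the second moment matrix $\hat\Sigma$. Following FJKY, let the columns of $W$ be the top $r$ eigenvectors of $\hat\Sigma$, each multiplied by the square root of its eigenvalue. The rows satisfy $\|W_a\|^2\le\hat\Sigma_{aa}=O(1)$. Set

$$V=(W^\top x'/p',\,x_J)\in\mathbb R^d.$$

**Successive approximations.** Each unit receives its own independent uniform indices $a_1,a_2,\ldots$ in $\{1,\dots,p'\}$. To get $\tilde V_j$, replace $W^\top x'/p'$ in $V$ by the average of $W_{a_i}x'_{a_i}$ over $i\le\lceil4^j\log n\rceil$, and round to $2^{-j}\mathbb Z^d$.

Let $L=\lceil\frac12\log_2n\rceil$, let $C_1$ be a large constant, and put $V_0=0$. For $1\le j\le L$, put $V_j=\tilde V_j$ if $|\tilde V_j-V_{j-1}|\le C_12^{-j}$, and $V_j=V_{j-1}$ otherwise. Then, surely,

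$$V_j\in\mathbb G_j:=2^{-j}\mathbb Z^d\cap[-C_1,C_1]^d,\qquad |V_i-V_j|\le C_12^{-j}\quad(i\ge j).\tag{1}$$

Reading a unit *to depth* $j$ reveals $V_0,\dots,V_j$ and costs $\lesssim4^j$ entries. We write $P$ for the law of a unit together with its indices, given the pretraining.

**Random depth.** To read a unit *at rate* $s\ge1$, draw an independent depth $R\le L$ with $\mathbb P(R\ge i)=q_i:=\min(1,s4^{-i})$. The expected cost is $\lesssim s$. If $G_i$ can be computed at depth $i$, then

$$\hat G=G_0+\sum_{i=1}^{R}(G_i-G_{i-1})/q_i\tag{2}$$

is conditionally unbiased for $G_L$.

**Cell weights.** Read $\lceil h_*^{-d}\log^2n\rceil$ units to depth $\ell_*$. Let $\Pi$ be twice the empirical law of their $V_{\ell_*}$, plus a mass $h_*^d$ at every point of $\mathbb G_{\ell_*}$. Put $w_0(0)=1$ and

$$w_j(c)=(1+C_1)^{d+1}\int(1+2^j|v-c|)^{-d-1}\,\Pi(dv),\qquad 1\le j\le\ell_*,\ c\in\mathbb G_j.$$

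### 3.2 Response and propensity estimation on a block

A *block* $(g,c)$ is the event $\{V_g=c\}$. Fix a block and a *level* $\ell$ with $g\le\ell\le\ell_*$. Define

$$Q=\frac{P(\,\cdot\,\cap\{V_g=c\})}{w_g(c)},\qquad h=2^{-\ell},\qquad\epsilon=h^{2\beta},\qquad K=2^{(\ell-g)d}.$$

The features come in groups $j\in\{0\}\cup\{g+1,\dots,\ell\}$.

- Group $0$ has one label, shared by all units, with weight $\varpi=1$. Put $K_0=1$.
- In group $j>g$, the label of a unit is $(V_{j-1},V_j)$. Put $K_j=2^{(j-g)d}$. By (1), there are $O(K_j)$ possible labels $(a',a)$ in the block. Each gets the weight $\varpi=w_j(a)/w_g(c)+1/K_j$.

The feature vector $\Phi$ has one coordinate for each group, label and multi-index $\alpha$ of order less than $\beta$:

$$\frac{2^{-j\beta}}{\sqrt{\epsilon\varpi}}\;\mathbf 1\{\text{the unit has this label}\}\,\big(2^j(V_L-V_j)\big)^\alpha.\tag{3}$$

Its depth-$i$ version $\Phi_i$ uses $V_i$ in place of $V_L$ in the groups $j\le i$ and is zero in the other groups. Apply (2) to $\Phi_i$ and to $T\Phi_i\Phi_i^\top$. Call the results $\hat\Phi$ and $\hat A$, and let $\hat v=Ty\hat\Phi$.

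A *fit with parameters* $(m,s)$ uses $2m$ independent Poisson samples with intensity $Q$, read at rate $s$. Let $\hat A_i,\hat v_i$ be the sums over the $i$th sample. Starting from $\theta_0=0$, compute

$$\theta_i=\theta_{i-1}+\frac1m\big\{\hat v_i-(I+\hat A_i)\theta_{i-1}\big\},\qquad\hat\theta=\frac1m\sum_{i=1}^m\theta_i.\tag{4}$$

Compute $\hat\eta$ in the same way from the other $m$ samples, with $\hat\Phi$ in place of $\hat v$. Then $\Phi^\top\hat\theta$ estimates $\mu_1^*$ and $\Phi^\top\hat\eta$ estimates $1/\pi^*$. The *score* of a new unit is

$$S=\hat\Phi^\top\hat\theta+\hat v^\top\hat\eta-\hat\eta^\top\hat A\hat\theta.$$

Averaged over $R$, this is the augmented inverse propensity weighted (AIPW) score.

### 3.3 ATE estimation with a preassigned design

Take $g=0$, so that $Q=P$, and $\ell=\ell_*$. Compute a fit with

$$m=\lceil n/\lambda\rceil,\qquad s=\lambda^2\max\{1,h_*^{2\beta-2-d/2}\}.$$

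Read the main sample at rate $s$ and let $\hat\psi$ be its average score. The entries to be read depend only on external randomness.

### 3.4 ATE estimation with a sequential design

If $d=1$, append a zero coordinate to $V$ and $z$. If $\beta>(d+2)/4$, lower $\beta$ to $(d+2)/4$. Make these changes before defining $\ell_*$. Neither changes $k_{\rm seq}$, so we may assume

$$d\ge2,\qquad\beta\ge1,\qquad d/4<\beta\le(d+2)/4.$$

Then $\omega:=d+4-4\beta$ satisfies $2\le\omega\le d$ and $\omega<4$. Put

$$\kappa=\lambda^{2\omega/(4-\omega)}h_*^{4\beta-d-2},\qquad\ell_0=\lceil(2\log_2\kappa)/\omega\rceil.$$

Here $\kappa\ge\lambda^2$, and $\ell_0\le\ell_*$ for large $n$ because $\beta>d/4$. For $\ell_0\le\ell\le\ell_*$, set

$$g(\ell)=\Big\lfloor\frac{\omega\ell-2\log_2\kappa}{d}\Big\rfloor,\quad m_\ell=\lceil\kappa h^2/\epsilon^2\rceil,\quad s_\ell=h^{-2},\quad n_\ell=\lceil\bar n\epsilon^2\rceil.$$

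Thus $g(\ell_0)=0$, and $g$ increases in steps of $0$ or $1$. Let $S_{\ell,c}$ be the score from a level-$\ell$ fit on the block $(g(\ell),c)$ with parameters $(m_\ell,s_\ell)$.

**Base term.** Compute $n_{\ell_0}$ independent fits at level $\ell_0$. Assign each unit of the main sample to one of them uniformly at random, and read it at rate $\lambda\kappa$. The base term is the average score.

**Corrections.** For $\ell>\ell_0$, write $g=g(\ell)$ and $g'=g(\ell-1)$. Consider the pairs $(c,c')\in\mathbb G_g\times\mathbb G_{g'}$ with $|c-c'|\le C_12^{-g}$. Give each the weight $w(c,c')=w_g(c)+w_{g'}(c')$, and let $\bar w$ be the total weight. Repeat the following independently $n_\ell$ times.

1. Draw a pair with probability $w(c,c')/\bar w$.
2. Compute new fits for $S_{\ell,c}$ and $S_{\ell-1,c'}$.
3. Take a Poisson sample with intensity $m_\ell P(\,\cdot\,\cap\{V_g=c,V_{g'}=c'\})/w(c,c')$ and read it at rate $s_\ell$.
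4. Record $X=(\bar w/m_\ell)\sum(S_{\ell,c}-S_{\ell-1,c'})$, where the sum is over that sample.

The estimator $\hat\psi$ is the base term plus the sum over $\ell$ of the average of $X$. The samples in steps 2 and 3 are found by screening a common pool of units, as specified in Appendix B.3.

## 4 Theory

### 4.1 Model

The units $(f,u,T,y)$ are independent and identically distributed, with

$$\mathbb P(T=1\mid f,u)=\pi^*(z),\qquad\mathbb E[y\mid T=t,f,u]=\mu_t^*(z).$$

The numbers $r\ge1$ and $|J|$ are fixed. The analyst knows $r$, $J$ and the smoothness class. Let

$$\varphi_1=\mu_1^*+\frac{T(y-\mu_1^*)}{\pi^*},\qquad\varphi_0=\mu_0^*+\frac{(1-T)(y-\mu_0^*)}{1-\pi^*},\qquad\sigma^2=\operatorname{Var}(\varphi_1-\varphi_0).$$

This is the variance bound of Hahn (1998) for observed $z$, and the limiting variance of FIDDLE. We call $\hat\mu$ *efficient* if $\sqrt n(\hat\mu-\mu)/\sigma\to N(0,1)$ along every sequence of laws in the model.

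### 4.2 Assumptions

**Assumption 1 (Factor structure).** The entries of $B,f,u$ are bounded by $b$, and $f,u$ are centered. Moreover,

$$B^\top B\succeq(p/b)I,\quad\mathbb Eff^\top\succeq I/b,\quad\sum_{j,j'}|\mathbb Eu_ju_{j'}|\le bp,\quad\|B\,\mathbb Efu^\top\|_F\le b\sqrt p.$$

**Assumption 2 (Overlap and noise).** The function $\pi^*$ takes values in $[1/b,1-1/b]$. Given $(T,f,u)$, the outcome has sub-Gaussian norm at most $b$ and variance at least $1/b$.

**Assumption 3 (Smoothness).** The functions $\mu_0^*,\mu_1^*,\pi^*$ are $\beta$-smooth, with $\beta\ge1$ and $\beta>d/4$.

**Remark 2 (Discussion of the assumptions).** Assumptions 1 and 2 follow FJKY, with explicit lower bounds on the factor covariance and the noise variance. FJKY identify functions of $x$ with functions of $(f,u_J)$. We condition on $(f,u)$, as their simulations do. No density is assumed for $f$ or $u$. For $\beta<d/4$, root-$n$ estimation is impossible even with observed factors (Robins et al., 2009).

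### 4.3 Main results

**Theorem 1 (Lower bounds).** *Consider the model given by Assumptions 1–3, with $p\ge2d$ and $nk\ge1$. Define*

$$\rho_{\rm pre}=\max\big\{(n\min(k,1))^{-1/2},\ (nk)^{-\frac{4\beta}{4\beta+d+4}}\big\},$$

$$\rho_{\rm seq}=\max\big\{(n\min(k,1))^{-1/2},\ (n^2k)^{-\frac{2\beta}{4\beta+d+2}}\big\}.$$

*There is $c>0$ such that, for large $n$, every preassigned design with budget $k$ and every estimator satisfy*

$$\sup\mathbb P\big(|\hat\mu-\mu|\ge c\rho_{\rm pre}\big)\ge1/4,$$

*where the supremum is over the model. The same holds for sequential designs with $\rho_{\rm seq}$. In particular, uniform root-$n$ consistency is impossible if $k=o(k_{\rm pre})$, respectively $k=o(k_{\rm seq})$.*

**Theorem 2 (Efficiency at these budgets).** *Suppose Assumptions 1–3 hold and $p\ge n^{1/2+c_0}$ for some $c_0>0$. There is a constant $C$ such that the preassigned procedure of Section 3.3 is efficient with budget $k_{\rm pre}(\log n)^C$, and the sequential procedure of Section 3.4 is efficient with budget $k_{\rm seq}(\log n)^C$.*

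**Theorem 3 (Hierarchical compositions).** *Replace Assumption 3 by $\mu_0^*,\mu_1^*,\pi^*\in\mathcal H(d,l,\mathcal P)$ with $\gamma^*>1/2$, and let $p\ge n^{1/2+c_0}$.*

*(a) Some preassigned design with budget $n^{1/(4\gamma^*)}(\log n)^C$ admits an efficient estimator.*

*(b) Let $\gamma^*\in(1/2,1]$, $\mathcal P=\{(1,1),(2\gamma^*,2)\}$, $d\ge5$ and $l\ge7$. Then the preassigned bound of Theorem 1 holds with $(nk)^{-2\gamma^*/(4\gamma^*+1)}$ in place of $\rho_{\rm pre}$. Hence uniform root-$n$ consistency is impossible if $k=o(n^{1/(4\gamma^*)})$.*

**Remark 3 (Discussion of the results).** Confounding at spatial scale $h$ can shift the ATE by $h^{2\beta}$. It is detected through pairs of units that share a cell of width $h$ and are both located within that cell. Only a fraction $kh^2$ of the units can be located so precisely. A preassigned design therefore obtains about $n^2h^d(kh^2)^2$ useful pairs. A sequential design can treat a fraction $kh^2$ of the cells in full, and obtains $n^2h^d(kh^2)$ pairs. About $n$ pairs are needed at $h=n^{-1/(4\beta)}$, which explains the two budgets. We do not determine the logarithmic factors, or the sequential budget for general compositions.

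**Remark 4 (Why $J$ is taken as known).** If $J$ is nonempty and unknown, no budget free of $p$ can suffice. In the construction of Appendix A, give half of the coordinates zero loading and uniform noise, and take $F=a\sin(\pi u_j)$ for one of them. Under $F=0$, some such $j$ is read $O(nk/p)$ times in expectation. The Kullback–Leibler divergence to that alternative is $O(a^2nk/p)$, while the ATE moves by order $a^2$. Root-$n$ consistency then requires $k$ of order at least $p/\sqrt n$.

## Appendix A. Proof of Theorem 1

### A.1 The construction

Let $z$ be uniform on $[-1,1]^d$. The rows of $B$ in $J$ are zero. The other rows are standard basis vectors of $\mathbb R^r$, used as evenly as possible. For $j\notin J$, the $u_j$ are independent of each other and of $z$, with density $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Assumption 1 holds.

Let $y\in\{-1,1\}$. Define $Z=Z(T,y)$ by

$$Z(1,1)=1,\qquad Z(1,-1)=0,\qquad Z(0,\pm1)=-1/2.$$

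For a function $F$ with $|F|\le1/2$, let $\mathbb P_F$ give the value $(T,y)$ conditional probability $\{1+F(z)Z\}/4$. Then

$$\pi^*=(2+F)/4,\qquad\mu_1^*=F/(2+F),\qquad\mu_0^*=0.$$

Partition the cube into congruent boxes $c$ whose side along $z_1=f_1$ has length $2h$. On box $c$, put $F=a\varsigma_c\Psi$ with $\varsigma_c=\pm1$. The function $\Psi$ has the following properties:

- it is the same on all boxes up to translation;
- it is odd in $z_1$ about the middle of each box;
- $|\Psi|\le1$ and $\mathbb E\Psi^2\asymp1$.

The ATE is zero under $\mathbb P_0$. By oddness, for every choice of signs it equals

$$-\mathbb E\frac{a^2\Psi^2}{4-a^2\Psi^2}\asymp-a^2.\tag{5}$$

By Le Cam's argument, an error of order $a^2$ has probability at least $1/4$ under some law, once the observations under $\mathbb P_0$ and under a mixture over signs are within total variation $1/2$.

For Theorem 1, take $K=h^{-d}$ cubes with $1/h$ an integer, and independent uniform signs. On each cube, $\Psi$ is a rescaled smooth bump supported in the interior. Take $a=c_1h^\beta$ with $c_1$ small. Assumptions 2 and 3 hold.

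### A.2 The information in one entry

Reveal to the analyst, for each unit $i$, its box $c_i$ and the coordinates $z_2,\dots,z_d$. For a preassigned design, do this after the entries have been selected. By oddness, these variables and the $(T_i,y_i)$ have the same joint law under all hypotheses. Call them the *free data*.

Let $\chi_i$ be the $\mathbb P_0$-conditional mean of $\Psi$ for unit $i$, given everything observed so far.

**Lemma 1.** *The likelihood ratio of the observations with respect to $\mathbb P_0$ is $\prod_i(1+a\varsigma_{c_i}Z_i\chi_i)$. Under $\mathbb P_0$, given the free data, each $\chi_i$ is a martingale started at zero. Reading one entry changes at most one $\chi_i$, by an increment of conditional variance $O(h^2)$.*

*Proof.* The ratio is the conditional expectation of the full-data ratio $\prod_i(1+FZ_i)$. Each selection depends only on past observations, so the units remain conditionally independent. This proves everything except the variance bound.

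Only entries of the form $f_1+u_j$ carry further information about $\Psi$. Let $\varrho$ be the current conditional law of $f_1$. Put $q_t=q(\cdot-t)$ and $\bar q=\int q_t\,\varrho(dt)$. By Bayes' rule and Cauchy–Schwarz, the absolute increment is at most

$$\frac1{\bar q}\iint|q_t-q_{t'}|\,d\varrho\,d\varrho\le\frac2{\sqrt{\bar q}}\Big\{\iint(\sqrt{q_t}-\sqrt{q_{t'}})^2\,d\varrho\,d\varrho\Big\}^{1/2}.$$

Square this and integrate against $\bar q$. Since $\sqrt q$ is Lipschitz with compact support and $|t-t'|\le2h$, the result is $O(h^2)$. ∎

From now on $\chi_i$ denotes the final value. Given the free data, Lemma 1 yields

$$\sum_i\mathbb E_0\chi_i^2=O(h^2nk).\tag{6}$$

### A.3 Preassigned designs

Condition on the pairs $(T_i,y_i)$ and on the selected entries, whose law does not depend on the hypothesis. The observations on different units are then independent. By translation invariance, $\mathbb E_0[\chi_i^2\mid c_i=c]$ does not depend on $c$.

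For two sign vectors, let $o$ be the average of $\varsigma_c\varsigma'_c$ over the boxes. The inner product of their likelihood ratios is

$$\prod_i\big(1+a^2Z_i^2\,o\,\mathbb E_0\chi_i^2\big)\le e^{\vartheta o},\qquad\vartheta=a^2\sum_iZ_i^2\,\mathbb E_0\chi_i^2=O(a^2h^2nk).\tag{7}$$

So the $\chi^2$ divergence of the mixture is at most $\exp\{\vartheta^2/(2K)\}-1$. Take $1/h=\lceil(nk)^{2/(4\beta+d+4)}\rceil$. Then $\vartheta^2/K=O(c_1^4)$, and (5) gives the second term of $\rho_{\rm pre}$.

### A.4 Sequential designs

Take $1/h=\lceil(n^2k)^{1/(4\beta+d+2)}\rceil$. We may assume that the second term of $\rho_{\rm seq}$ is the larger one. Then $K=O(n^{d/(4\beta)})$. With probability tending to one, each box therefore holds at most $2n/K$ units. Condition on free data with this property.

Put $t_i=aZ_i\chi_i$. The likelihood ratio of the mixture is $\prod_cL_c$, where

$$L_c=\tfrac12\prod_{c_i=c}(1+t_i)+\tfrac12\prod_{c_i=c}(1-t_i)=\cosh\Big(\sum_{c_i=c}\operatorname{artanh}t_i\Big)\prod_{c_i=c}(1-t_i^2)^{1/2}.$$

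Let $S_c=\sum_{c_i=c}t_i$ and $U_c=\sum_{c_i=c}t_i^2$. We claim that

$$-\log L_c\le\tfrac12(U_c-S_c^2)+C(U_c^2+S_c^4).\tag{8}$$

If $U_c>1$, this follows from $-\log L_c\le U_c$. If $U_c\le1$, it follows from the three inequalities

$$\log\cosh x\ge\frac{x^2}2-\frac{x^4}{12},\qquad\Big|\sum\operatorname{artanh}t_i-S_c\Big|\le U_c^{3/2},\qquad-\sum\log(1-t_i^2)\le U_c+U_c^2.$$

The martingales $\chi_i$ never move at the same time, so $\mathbb E_0S_c^2=\mathbb E_0U_c$. The first term in (8) thus has mean zero, whatever the design.

Let $[\chi_i]$ denote quadratic variation. Burkholder's inequality says that the fourth moment of a martingale started at zero is comparable to the second moment of its quadratic variation. Using it in both directions, with Cauchy–Schwarz and $|\chi_i|\le1$, gives

$$\mathbb E_0S_c^4\le Ca^4\,\mathbb E_0\Big(\sum_{c_i=c}[\chi_i]\Big)^2\le C'a^4\frac nK\sum_{c_i=c}\mathbb E_0\chi_i^2.$$

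The same bound holds directly for $\mathbb E_0U_c^2$. By (6) and (8), the Kullback–Leibler divergence from $\mathbb P_0$ to the mixture is

$$O(a^4n^2k\,h^{d+2})=O(c_1^4).$$

Pinsker's inequality and (5) give the second term of $\rho_{\rm seq}$.

### A.5 The parametric term

Use one box, and compare $a=1/4$ with $a'=1/4+c_1(n\min(k,1))^{-1/2}$. The law of $(T,y)$ is the same in both cases. Reveal a whole unit when it is first read. At most $n\min(k,1)$ units are read, and each adds $O((a-a')^2)$ to the Kullback–Leibler divergence. By (5), the two ATEs differ by order $a'-a$. This completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 Two auxiliary results

**Lemma 2.** *With probability tending to one, uniformly over the model, the output of Section 3.1 has the following properties.*

*(i) For some matrix $\Lambda$ of bounded norm, $\Delta=|z-\Lambda V_L|$ satisfies $\int\Delta^2dP\le\bar n^{-1/2}$.*

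*(ii) $w_j(c)\ge P(V_j=c)$ and $2^{-jd}=O(w_j(c))$.*

*(iii) For $j\ge g$, the sum of $w_j(a)$ over $|a-c|\le C_12^{-g}$ is $O(w_g(c))$. In particular, $\sum_aw_j(a)=O(1)$.*

*(iv) $w_j(c)\asymp w_{j'}(c')$ whenever $|j-j'|\le1$ and $|c-c'|\le2C_12^{-j}$.*

*Proof.* Let $B',u'$ be $B,u$ along the sampled list, and put $\varrho=p'^{-2}\sum_{a,a'}|\mathbb Eu'_au'_{a'}|$. Averaged over the list, both $\varrho$ and $p'^{-2}\|B'\mathbb Efu'^\top\|_F^2$ are $O(1/p+1/p')$.

Let $\Sigma_0=B'(\mathbb Eff^\top)B'^\top$. Since the covariates are bounded, it follows that $\|\hat\Sigma-\Sigma_0\|_F=o_P(p')$. The matrix $WW^\top$ is a best rank-$r$ approximation to $\hat\Sigma$, so also $\|WW^\top-\Sigma_0\|_F=o_P(p')$.

Put $H=W^\top B'/p'$ and $G=B'^\top B'/p'=B^\top B/p+o_P(1)$. Then

$$H^\top H=G(\mathbb Eff^\top)G+o_P(1),$$

so $H^{-1}$ is bounded with probability tending to one. Define $\Lambda(v,x_J)=(H^{-1}v,\,x_J-B_JH^{-1}v)$. Because $W$ is bounded, $\int|z-\Lambda V|^2dP=O(\varrho)$, and $\varrho=o_P(\bar n^{-1/2})$.

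Take $C_1$ so large that $|V|\le C_1/3$. By Hoeffding's inequality, after enlarging $C_1$, we have $|\tilde V_j-V|\le C_12^{-j}/3$ for all $j\le L$ outside an event of $P$-probability $1/n$. Then $V_j=\tilde V_j$ for all $j$. Hence $\int|V_L-V|^2dP=O(1/n)$, which proves (i).

Chernoff's bound gives $P(V_{\ell_*}=a)\le\Pi(\{a\})$ for all $a$, with probability tending to one. Together with (1) and the added uniform mass, this proves (ii). For (iii), note that

$$\sum_{a\in\mathbb G_j:\,|a-c|\le C_12^{-g}}(1+2^j|v-a|)^{-d-1}=O\big((1+2^g|v-c|)^{-d-1}\big).$$

Indeed, the sum is always bounded. If $|v-c|>2C_12^{-g}$, it has $O(2^{(j-g)d})$ terms, each $O((2^j|v-c|)^{-d-1})$. Property (iv) follows by comparing the integrands. For $j=0$ the integral formula is of order one, so the convention $w_0(0)=1$ is consistent with these bounds. ∎

We condition on the event of Lemma 2 from now on. For a block and a level, define

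$$\nu=(\epsilon^{-1}+\sqrt K\,h^{-2})/s.$$

Call $(m,s)$ *admissible* if

$$K+\epsilon^{-1}+\nu^2=O(m/\lambda),\qquad\sqrt K+\nu=O(m\epsilon).\tag{9}$$

**Proposition 1.** *Let $(m,s)$ and $(m',s')$ be admissible. Let $Q'\le Q$ have a density with respect to $P$ that depends only on $V_0,\dots,V_L$. Compute a fit with parameters $(m,s)$. Take an independent Poisson sample with intensity $m'Q'$, read at rate $s'$. Then, summing over that sample,*

$$\Big\|\frac1{m'}\sum(S-\varphi_1)\Big\|_{L_2}\lesssim\epsilon+\int\Delta^2dQ.$$

The proof is in Appendix C. We use it to show that both procedures satisfy

$$\hat\psi=\frac1{N_0}\sum_{i\le N_0}\varphi_{1,i}+o_P(n^{-1/2})\tag{10}$$

uniformly over the model. The same then holds for the control arm. Since $N_0/n\to1$, the Berry–Esseen theorem gives efficiency.

It is enough to bound the expected numbers of entries and of auxiliary units. With one spare logarithmic factor, Markov's inequality shows that neither runs out, with probability tending to one. Pretraining costs $O(n^{7/8})$ entries. The cell weights cost $\lesssim h_*^{-d-2}$ entries. Both steps use $O(n^{1-c})$ units, because $\beta>d/4$.

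### B.2 The preassigned design

Here $\epsilon\asymp\bar n^{-1/2}$, $K=O(n^{1-c})$ and $\nu\le2/(\lambda^2\epsilon)$. So $(m,s)$ and $(n',s)$ are admissible. Proposition 1 bounds the remainder by $\lesssim\bar n^{-1/2}$. This is $o(n^{-1/2})$ for large $C_0$, which proves (10).

The expected cost is $\lesssim ns+h_*^{-d-2}=O(\bar ns)$. This is $nk_{\rm pre}$ up to a power of $\log n$.

### B.3 The sequential design

**Admissibility.** For $\ell_0\le\ell\le\ell_*$, the definitions give

$$\sqrt K\asymp\kappa h^2/\epsilon\asymp m_\ell\epsilon,\qquad K/m_\ell\asymp\kappa h^2\le\kappa^{1-4/\omega}\le\lambda^{-2},\qquad m_\ell\epsilon\ge\kappa.$$

At rate $s_\ell$ we have $\nu=O(\sqrt K)$. So $(m_\ell,s_\ell)$ is admissible at level $\ell$. For $\ell>\ell_0$ it is also admissible at level $\ell-1$, whose parameters differ by bounded factors.

Each group of the main sample has $m'=n'/n_{\ell_0}\asymp1/(\lambda\epsilon^2)$, which exceeds $m_{\ell_0}$. At rate $\lambda\kappa$ we have $\nu=O(1/(\lambda\epsilon))$. This pair is admissible as well.

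**Accuracy.** Define

$$\psi_\ell=\sum_c\mathbb E\int S_{\ell,c}\,\mathbf 1\{V_{g(\ell)}=c\}\,dP.$$

By (2), $\psi_\ell$ does not depend on the rate at which the scored unit is read. At level $\ell$ we have $\mathbb EX=\psi_\ell-\psi_{\ell-1}$.

Apply Proposition 1 with $Q'=Q$, multiply by $w_g(c)$, and sum over $c$. Lemma 2 gives

$$|\psi_\ell-\psi|\lesssim\epsilon+\int\Delta^2dP\lesssim\epsilon.\tag{11}$$

In the base term, $n'^{-1}\sum(S-\varphi_1)$ is the average of $n_{\ell_0}$ independent variables. Each has mean $\psi_{\ell_0}-\psi$ and $L_2$ norm $\lesssim\epsilon$. The standard deviation of the average is therefore $\lesssim\bar n^{-1/2}$. Replacing $n'$ by $N_0$ costs $o_P(n^{-1/2})$, since $|\psi_{\ell_0}-\psi|\lesssim\lambda^{-2}$.

For a correction, let $\zeta$ be the sum of $\int\Delta^2dQ$ over the two drawn blocks. By Lemma 2, $\bar w\asymp1$, and each block is drawn with probability at most a constant times its weight. Hence $\mathbb E\zeta=O(\bar n^{-1/2})$.

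Apply Proposition 1 to both scores. The terms $\varphi_1$ cancel, so

$$\mathbb E[X^2\mid c,c']^{1/2}\lesssim\epsilon+\zeta.$$

Thus $X\mathbf 1\{\zeta\le\epsilon\}$ has $L_2$ norm $\lesssim\epsilon$, and $X\mathbf 1\{\zeta>\epsilon\}$ has $L_1$ norm $\lesssim\bar n^{-1/2}$. The average of $n_\ell$ copies of $X$ is therefore within $\lesssim\bar n^{-1/2}$ of its mean in $L_1$. Summing over the $O(\log n)$ levels and using (11) at $\ell_*$ proves (10).

**Collecting the samples.** Fix $\ell>\ell_0$ and draw all $n_\ell$ pairs first. The samples requested by a pair $(c,c')$ have total density $O(m_\ell/w_g(c))$ with respect to $P$. These densities are known at depth $g$, and vanish unless $|V_g-c|\le2C_12^{-g}$.

For $a\in\mathbb G_g$, the number of draws with $|c-a|\le2C_12^{-g}$ is binomial with mean $O(n_\ell w_g(a))$. With probability $1-O(1/n)$, all these numbers are $O(n_\ell w_g(a)+\log n)$; otherwise we stop. On this event, at any unit requested by $(c,c')$, the densities of all requests sum to at most

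$$t(c):=Cm_\ell\{n_\ell+(\log n)/w_g(c)\}.$$

Take a Poisson pool of units with marks in $[0,\max_ct(c)]$, with intensity $P\otimes\text{Lebesgue}$. For each unit, lay out consecutive intervals starting at zero, one for each requested sample, with lengths equal to the requested densities. The unit joins the sample whose interval contains its mark, if there is one. Given the pairs, this yields independent Poisson samples with the required intensities.

Read each unit of the pool one depth at a time. Discard it at depth $j\le g$ unless some drawn $c$ satisfies $|V_j-c|\le3C_12^{-j}$ and has $t(c)$ at least as large as the unit's mark. By (1), no unit that should join a sample is discarded.

**Cost.** The expected size of the pool is $\lesssim m_\ell n_\ell+m_\ell2^{gd}$. Here

$$m_\ell n_\ell\asymp\bar n\kappa h^2\le n/\lambda,\qquad m_\ell2^{gd}\asymp\kappa^{-1}h^{-d-2}\le\kappa^{-1}h_*^{-d-2}=O(n/\lambda).\tag{12}$$

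The first bound also covers the fits in the base term. So there are enough auxiliary units.

The expected number of units surviving at depth $j$ is at most

$$Cm_\ell n_\ell+n_\ell\sum_c\mathbb P(\text{a draw selects }c)\,\frac{Cm_\ell\log n}{w_g(c)}\,P(|V_j-c|\le3C_12^{-j})\lesssim m_\ell n_\ell2^{(g-j)d}.$$

Combined with the size of the pool, this number is

$$\lesssim m_\ell n_\ell+m_\ell2^{gd}\min(1,n_\ell2^{-jd}).$$

Each survivor costs $\lesssim4^j$ at the next depth. Each selected unit costs a further $\lesssim h^{-2}$ in expectation. Since $g\le\ell$ and $\min(1,x)\le x^{2/d}$, the expected cost of the level is

$$\lesssim m_\ell n_\ell h^{-2}+m_\ell2^{gd}n_\ell^{2/d}.$$

The first term is $O(\bar n\kappa)$. For the second, $n_\ell^{2/d}\asymp(h/h_*)^{8\beta/d}\le(h/h_*)^{d+2}$, so (12) makes it $O(n)$. The base term and the cell weights also cost $\lesssim\bar n\kappa$. This is $nk_{\rm seq}$ up to a power of $\log n$, which completes the proof of Theorem 2. ∎

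## Appendix C. Proof of Proposition 1

The two fits are independent. Their joint contribution is therefore controlled by the Frobenius norms of their second moment matrices, which can be much smaller than their mean squared errors. The next lemma bounds these norms.

### C.1 Averaged stochastic gradient descent

**Lemma 3.** *Let $(\hat A_i,\hat v_i)$ be independent copies of $(\hat A,\hat v)$, where $\hat A$ is a symmetric $D\times D$ matrix with mean $A\succeq0$. Fix $\theta^*$, and put*

$$M=I+A,\qquad\xi=\hat v-\hat A\theta^*,\qquad[X]=\{\operatorname{tr}(XMX)\}^{1/2}.$$

*Suppose that for some $N\succeq0$, $\delta>0$ and $\upsilon,\Gamma\ge1$:*

*(a) $\|\theta^*\|^2+\|M^{-1/2}\mathbb E\xi\|^2\le\delta$;*

*(b) $\mathbb E\xi\xi^\top\preceq\upsilon(A+N)$;*

*(c) $\mathbb E\hat A^2\preceq\Gamma(A+N)$;*

*(d) $\mathbb E\operatorname{tr}(\hat AX\hat AX')\le\Gamma[X][X']$ for all $X,X'\succeq0$.*

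*If $m\ge8\Gamma$, then the error $e=\hat\theta-\theta^*$ of (4) satisfies*

$$\|M^{1/2}\,\mathbb Eee^\top M^{1/2}\|_F\le C\big\{\delta+\upsilon(\sqrt D+\|N\|_F)/m\big\}.$$

*Proof.* Applying (d) to the projection on a top eigenvector of $A$ gives $\|A\|_{\rm op}\le\Gamma+1$. So $U=I-M/m$ satisfies $0\preceq U\preceq I$. The errors $e_i=\theta_i-\theta^*$ obey

$$e_i=Ue_{i-1}+\frac{\mathbb E\xi-\theta^*+\varepsilon_i}m,\qquad\varepsilon_i=\xi_i-\mathbb E\xi-(\hat A_i-A)e_{i-1},$$

and the $\varepsilon_i$ are martingale differences.

*Step 1: means.* We have

$$\bar e_i:=\mathbb Ee_i=-U^i\theta^*+(I-U^i)M^{-1}(\mathbb E\xi-\theta^*).$$

By (a) and $m^{-1}\sum_{i\ge0}MU^{2i}\preceq I$,

$$\|\bar e_i\|^2\le C\delta,\qquad\frac1m\sum_{i=0}^m\bar e_i^\top M\bar e_i\le C\delta,\qquad\frac1m\sum_{i=0}^m[\bar e_i\bar e_i^\top]^2\le C\delta^2.\tag{13}$$

*Step 2: covariances.* Let $\Sigma_i=\mathbb E\varepsilon_i\varepsilon_i^\top$ and $\mathcal S(X)=\mathbb E\hat AX\hat A$. The map $\mathcal S$ is monotone. Define $Y_0=0$ and

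$$G_i=4\upsilon N+2\mathcal S(Y_{i-1}+\bar e_{i-1}\bar e_{i-1}^\top),\qquad Y_i=UY_{i-1}U+G_i/m^2.$$

We claim that

$$\Sigma_i\preceq4\upsilon A+G_i,\qquad\operatorname{Cov}(e_i)\preceq(4\upsilon/m)I+Y_i.\tag{14}$$

Since $\Sigma_i\preceq2\mathbb E\xi\xi^\top+2\mathcal S(\mathbb Ee_{i-1}e_{i-1}^\top)$, conditions (b) and (c) and the second bound at $i-1$ give the first bound at $i$. The second bound at $i$ then follows from

$$\operatorname{Cov}(e_i)=U\operatorname{Cov}(e_{i-1})U+\Sigma_i/m^2\qquad\text{and}\qquad U^2+A/m\preceq I.$$

*Step 3: an energy inequality.* By (d), $\operatorname{tr}(XG_i)\le\gamma_i[X]$ for all $X\succeq0$, where

$$\gamma_i=4\upsilon\|N\|_F+2\Gamma\big([Y_{i-1}]+[\bar e_{i-1}\bar e_{i-1}^\top]\big).$$

Take the inner product of the recursion for $Y_i$ with $Y_i$. Use

$$2\operatorname{tr}(UY_iUY_{i-1})\le\|UY_iU\|_F^2+\|Y_{i-1}\|_F^2,\qquad\|UY_iU\|_F^2\le\|Y_i\|_F^2-[Y_i]^2/m.$$

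This gives

$$\|Y_i\|_F^2+[Y_i]^2/m\le\|Y_{i-1}\|_F^2+2\gamma_i[Y_i]/m^2.$$

Let $\bar Y$ and $\bar\gamma$ be the root mean squares of $[Y_i]$ and $\gamma_i$ over $1\le i\le m$. Summing the last display gives $\bar Y\le2\bar\gamma/m$. By (13), $\bar\gamma\le4\upsilon\|N\|_F+2\Gamma\bar Y+C\Gamma\delta$. Since $m\ge8\Gamma$,

$$\bar\gamma\le8\upsilon\|N\|_F+C\Gamma\delta.\tag{15}$$

*Step 4: averaging.* We have

$$e=\frac1m\sum_i\bar e_i+\frac1m\sum_i(I-U^{m-i+1})M^{-1}\varepsilon_i.$$

Also $[M^{-1/2}XM^{-1/2}]\le\|X\|_F$, so (14) gives

$$\|M^{-1/2}\Sigma_iM^{-1/2}\|_F\le4\upsilon\sqrt D+\gamma_i.$$

With (13), the norm in the lemma is at most $C\delta+(4\upsilon\sqrt D+\bar\gamma)/m$. Now apply (15). ∎

### C.2 Checking the conditions

Integrals against $Q$ also average over $R$. Put

$$\delta=\epsilon+\int\Delta^2dQ,\qquad\Gamma=K+\epsilon^{-1}+\nu^2,\qquad A=\int T\Phi\Phi^\top dQ.$$

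We check (a)–(d) up to powers of $\log n$. The mass of $Q$ is at most one. So the second moment of a Poisson sum is at most twice the corresponding integral, and it suffices to bound integrals.

**Approximation.** Let $\mathcal T_j$ be the Taylor polynomial of $\mu_1^*\circ\Lambda$ at $V_j$, of degree $\lceil\beta\rceil-1$. Write

$$\mathcal T_\ell=\mathcal T_g+\sum_{g<j\le\ell}(\mathcal T_j-\mathcal T_{j-1}).$$

On the block, $\mathcal T_g$ is a fixed polynomial with bounded coefficients. The $j$th difference is determined by the label, and it is $O(2^{-j\beta})$ within distance $2^{-j}$ of $V_j$. Its coefficients in the scaled monomials of (3) are therefore $O(2^{-j\beta})$.

Hence $\mathcal T_\ell(V_L)=\Phi^\top\theta^*$ for a vector $\theta^*$ whose coordinates are $O(\sqrt{\epsilon\varpi})$. In the same way, $1/\pi^*$ gives a vector $\eta^*$. By Lemma 2(iii), the weights $\varpi$ in each group sum to $O(1)$. Thus

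$$\|\theta^*\|^2+\|\eta^*\|^2\lesssim\epsilon,\qquad|\Phi^\top\theta^*-\mu_1^*(z)|+|\Phi^\top\eta^*-1/\pi^*(z)|=O(h^\beta+\Delta).\tag{16}$$

Put $\xi=\hat v-\hat A\theta^*$ and $\xi'=\hat\Phi-\hat A\eta^*$. Then

$$\int\xi\,dQ=\int T(\mu_1^*-\Phi^\top\theta^*)\Phi\,dQ,\qquad\int\xi'\,dQ=\int T(1/\pi^*-\Phi^\top\eta^*)\Phi\,dQ.$$

Cauchy–Schwarz and (16) give (a) for both fits.

**Size of the features.** Let

$$t_i=s4^{-i},\qquad D_i=(\Phi_i-\Phi)/\sqrt{t_i},\qquad\tau_j=4^{j(1-\beta)}/(s\epsilon).$$

Let $D_i^j$ be the part of $D_i$ in group $j$. By (1) and (3), it is supported on the coordinates of the unit's label, and its entries are $O(\sqrt{\tau_j/\varpi})$. The weight $\varpi$ is at least $1/K_j$ and at least the $Q$-mass of its label. Therefore

$$\|D_i^j\|^2=O(\tau_jK_j),\qquad\int D_i^jD_i^{j\top}dQ\preceq C\tau_jI,\qquad|D_i^\top\theta^*|+|D_i^\top\eta^*|\lesssim s^{-1/2}.\tag{17}$$

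The last bound uses $\beta\ge1$.

Let $N$ be diagonal, with the value $\tau_j$ on group $j$. The sequences $\tau_j^2K_j$ and $4^{-j\beta}K_j/\epsilon$ are geometric for $g\le j\le\ell$. Comparing them with their endpoint values, and treating group $0$ directly, gives

$$\|N\|_F^2\lesssim\sum_j\tau_j^2K_j\lesssim\nu^2,\qquad\|\Phi\|^2\lesssim K+\epsilon^{-1}.$$

The dimension of $\Phi$ is $O(K)$. Overlap gives $\int\Phi\Phi^\top dQ\preceq bA$. It follows that every $\Psi\in\mathcal D:=\{\Phi,D_0,\dots,D_{L-1}\}$ and every $X\succeq0$ satisfy

$$\|\Psi\|^2\lesssim\Gamma,\qquad\int\Psi\Psi^\top dQ\lesssim A+N,\qquad\int(\Psi^\top X\Psi)^2dQ\lesssim\Gamma[X]^2.\tag{18}$$

For the first bound, use $\tau_jK_j\le\tau_j^2K_j+K_j$. For the third, apply $(v^\top Xv)^2\le\|v\|^2\,v^\top X^2v$ to $v=\Phi$ and, separately, to each $v=D_i^j$. The latter contributes $O(\tau_j^2K_j\|X\|_F^2)$.

**The effect of the random depth.** Summation by parts turns (2) into

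$$\hat G=G_L+\sum_{i<L}a_i(G_i-G_L),\qquad a_i=\frac{\mathbf 1\{R\ge i\}}{q_i}-\frac{\mathbf 1\{R>i\}}{q_{i+1}}.\tag{19}$$

Here $\mathbb Ea_i^2\le4/t_i$, and $a_i=0$ unless $t_i<4$.

Substitute $\Phi_i=\Phi+\sqrt{t_i}D_i$ and use (17). Then $\xi$ and $\xi'$ are sums of $\lesssim1$ terms of the form $c\Psi$, and $\hat A$ is a sum of $\lesssim1$ terms of the form $c\Psi\Psi'^\top$. In each term, $\Psi,\Psi'\in\mathcal D$ and the scalar $c$ satisfies $\mathbb E[c^2\mid\mathcal D]\lesssim1$.

The first two bounds in (18) now give (b), with $\upsilon\lesssim1$, and (c). The third gives (d):

$$\int\|X^{1/2}\hat AX'^{1/2}\|_F^2\,dQ\lesssim\sum_{\Psi,\Psi'}\int(\Psi^\top X\Psi)(\Psi'^\top X'\Psi')\,dQ\lesssim\Gamma[X][X'].$$

By (9), Lemma 3 applies once $C_0$ is large. Put $e=\hat\theta-\theta^*$ and $e'=\hat\eta-\eta^*$, with second moment matrices $\Omega$ and $\Omega'$. We obtain

$$\|M^{1/2}\Omega M^{1/2}\|_F+\|M^{1/2}\Omega'M^{1/2}\|_F\lesssim\delta.\tag{20}$$

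### C.3 Evaluating the score

Since $Q'\le Q$, the bounds (a)–(d) also hold under $Q'$ with the same $A$ and $M$. The quantities $N,\nu,\Gamma$ are replaced by their values $N',\nu',\Gamma'$ at rate $s'$.

Let $S^*$ be the score at $(\theta^*,\eta^*)$. Then

$$S-\varphi_1=(S^*-\varphi_1)+\xi'^\top e+\xi^\top e'-e'^\top\hat Ae.$$

A bar will denote the sum over the evaluation sample divided by $m'$. That sample, $e$ and $e'$ are independent.

*First term.* The conditional mean of $S^*-\varphi_1$ is

$$-\pi^*(\Phi^\top\theta^*-\mu_1^*)(\Phi^\top\eta^*-1/\pi^*).$$

By (16), its integral is $O(\delta)$. By (16), (17) and (19), $\int(S^*-\varphi_1)^2dQ'\lesssim\delta+1/s'$. Admissibility gives $1/m'=O(\epsilon)$ and $1/(m's')\le\epsilon\nu'/m'=O(\epsilon^2)$. So this term contributes $\lesssim\delta$ in $L_2$.

*Linear terms.* Conditions (a), (b) and (9) give

$$\|M^{-1/2}\,\mathbb E\bar\xi\bar\xi^\top M^{-1/2}\|_F\lesssim\delta+(\sqrt K+\nu')/m'\lesssim\delta.$$

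With (20), this yields $\mathbb E(\bar\xi^\top e')^2=\operatorname{tr}(\mathbb E\bar\xi\bar\xi^\top\,\Omega')\lesssim\delta^2$. The other linear term is the same.

*Bilinear term.* Let $A'=\int\hat A\,dQ'$, so that $0\preceq A'\preceq M$. Note that $[\Omega]\le\|M^{1/2}\Omega M^{1/2}\|_F$. By (d), (9) and (20),

$$\mathbb E(e'^\top\bar Ae)^2\lesssim\operatorname{tr}(A'\Omega A'\Omega')+\frac{\Gamma'}{m'}[\Omega][\Omega']\lesssim\delta^2.$$

This proves Proposition 1. ∎

## Appendix D. Proof of Theorem 3

**Part (a).** Use the pretraining of Section 3.1. The cell weights are not needed, and Lemma 2(i) does not use Assumption 3. Choose $j_0$ with $4^{j_0}\asymp\sqrt{\bar n}$. Then $\int|z-\Lambda V_{j_0}|^2dP=O(\bar n^{-1/2})$.

Consider the functions $F\circ\Lambda'$ on $[-C_1,C_1]^d$, where $F\in\mathcal H(d,l,\mathcal P)$ and $\Lambda'$ obeys the norm bound of Lemma 2. They are uniformly bounded and Lipschitz. On a bounded cube, a class of components has uniform entropy $O(\delta^{-t/\beta})$ at radius $\delta$. So these functions have an $\bar n^{-1/4}$-net $\mathcal N$, chosen among them, with $\log|\mathcal N|=O(\bar n^{1/(4\gamma^*)})$.

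Read $m=\lceil\bar n^{1/2+1/(4\gamma^*)}\rceil=O(n^{1-c})$ units to depth $j_0$. This costs $\lesssim\bar n^{1+1/(4\gamma^*)}$ entries. Truncate their outcomes at $\pm\log n$, which changes the conditional means by $O(1/n)$. Fit the three nuisance functions by least squares over $\mathcal N$, and clip the fitted propensity to $[1/b,1-1/b]$.

For responses and functions bounded by $b'$, least squares over a finite class has expected squared error at most twice the best squared approximation error plus $O(b'^2(1+\log|\mathcal N|)/m)$ (Györfi et al., 2002, Theorem 7.1). With overlap, all three mean squared errors are $\lesssim\bar n^{-1/2}$. The fits are Lipschitz, so the same holds when they are evaluated at $V_L$.

Let $G_i$ be the AIPW score with these fits evaluated at $V_i$. Read the main sample at rate $\lambda$ and average the estimates (2). The bias is bounded by products of two nuisance errors, so it is $\lesssim\bar n^{-1/2}$ in expectation. Since $|G_i-G_L|=O((1+|y|)2^{-i})$, (19) gives $\mathbb E(\hat G-G_L)^2\lesssim1/\lambda$. Hence $\hat G-(\varphi_1-\varphi_0)$ has vanishing second moment and conditional mean $o_P(n^{-1/2})$. Efficiency follows.

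**Part (b).** We use Appendix A with signs of product form, as in lower bounds for detecting a rank-one matrix.

Let $1/a\ge2$ be an integer. Divide $[-1,1]^2$ into $K\asymp a^{-1/\gamma^*}$ equal squares. Let $\phi_j$ be the copy, rescaled to the $j$th square, of a fixed nonzero smooth bump with values in $[0,1/2]$. For independent uniform signs $\varsigma_j,\tilde\varsigma_j$, put

$$g_1=a\sum_j\varsigma_j\phi_j(z_2,z_3),\qquad g_2=a\sum_j\tilde\varsigma_j\phi_j(z_4,z_5).$$

Both functions are $2\gamma^*$-smooth. On the cube, define

$$F=a\sin(\pi z_1/a)\sin(\pi g_1/a)\sin(\pi g_2/a).$$

By the product-to-sum identity, $F$ is a signed sum of four terms

$$\frac a4\sin\{\pi(\pm z_1\pm g_1\pm g_2)/a\}.$$

The map $t\mapsto a\sin(\pi t/a)$ is Lipschitz uniformly in $a$. Sums and identity maps agree with smooth components on the bounded ranges involved. So $F$ is a composition of depth six: one layer for $g_1,g_2$, two for the inner sums, one for the sine and two for the outer sum. One more layer produces $\pi^*$ and $\mu_1^*$.

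Take as boxes the products of an interval of length $2a$ in $z_1$, a square $j$, a square $j'$, and the full range of the remaining coordinates. This is the setting of Appendix A.1, with $h=a$ and box signs $\varsigma_j\tilde\varsigma_{j'}$.

In (7), the overlap is now $o=o_1o_2$, where $o_1,o_2$ are independent averages of $K$ uniform signs. For $\vartheta<K$,

$$\mathbb Ee^{\vartheta o_1o_2}\le\mathbb Ee^{\vartheta^2o_1^2/(2K)}\le(1-\vartheta^2/K^2)^{-1/2}.$$

Here $\vartheta/K=O(a^{4+1/\gamma^*}nk)$. Taking $1/a=\lceil C(nk)^{\gamma^*/(4\gamma^*+1)}\rceil$ with $C$ large makes the $\chi^2$ divergence small. The separation (5) gives the claim. ∎
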